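# A SHORT CONVERGENCE PROOF FOR THE MUKAI–POLAK ALGORITHM MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of the Mukai–Polak convergence theorem for descent methods with truncated restoration, under its original hypotheses. The proof shows that, along any infinite sequence of iterates contained in a compact set, the cost plus the square root of the feasibility tolerance is eventually decreasing.

## 1. Introduction

A descent method for a problem with nonlinear equality constraints generally cannot return to the feasible set in finitely many operations. Mukai and Polak [6] proposed to restore feasibility only to within a tolerance $\varepsilon$, and to reduce $\varepsilon$ whenever a trial step gains too little. Their main result, Theorem 1 of [6], is a convergence theorem for an abstract model of this procedure. The rest of their paper verifies its hypotheses for particular methods and is not treated here.

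The difficulty is that restoration can raise the cost. The proof in [6] first shows, by a separate argument, that the tolerances tend to zero. It then supposes that a subsequence converges to an undesirable point, splits the accumulated change in cost into four sums, bounds the increases by a geometric series, and reaches a contradiction. This is the only earlier proof known to me.

The proof below replaces these steps by one descent inequality for

$$c+\sqrt{\varepsilon},$$

where $c$ is the cost. A reduction of the tolerance raises $c$ by at most a multiple of $\varepsilon$, but lowers $\sqrt\varepsilon$ by at least a fixed fraction of itself. For small $\varepsilon$ the second effect prevails, whatever the constants of the problem. The tolerances and the gains of the accepted steps therefore tend to zero together, and both parts of the theorem follow from one limiting argument.

The bound on the cost of a restoration, and the observation that restoration occurs after the first iteration only when the tolerance is reduced, come from [6]; both are proved again below. Adding a power of an adaptive parameter to the cost is an established device in direct search [2], [3]. Merit functions combining cost with infeasibility or inaccuracy are standard in inexact restoration and related methods [1], [4], [5]. The idea of dominating an error of unknown size by a fractional power is one I recall from the precision tests of [7]. The contribution here is to apply these devices to the unaltered algorithm of [6]. No result of these papers is used.

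## 2. The Algorithm Model

Let $X$ be a normed linear space, $T\subset X$ a closed feasible set, and $\Delta\subset T$ a nonempty set of desirable points. Write $B(z,\rho)$ for the closed ball with center $z$ and radius $\rho$, and put $\mathbb R^+=[0,\infty)$ and $\mathbb N=\{0,1,2,\dots\}$. A sequence is called *compact* if it lies in a compact set.

The model uses a cost $c:X\to\mathbb R$, a proximity function $p:X\to\mathbb R^+$, a restoration map $r:\mathbb N\times X\to X$, and an iteration map $A:X\times\mathbb R^+\to2^X$ with nonempty values. The hypotheses are those of [6], with the same numbering.

**Assumption 1**

(i) The cost $c$ has a continuous Fréchet derivative $c'$.

(ii) The function $p$ is continuous and vanishes exactly on $T$.

(iii) For each $x\in X$, we have $r(0,x)=x$, and $r(k,x)$ tends to a point $r(x)\in T$ as $k\to\infty$.

(iv) Each compact $C\subset X$ admits constants $M,e>0$ such that

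$$\|r(k,x)-r(x)\|\le M\varepsilon\quad\text{whenever } k\in\mathbb N,\ x\in C,\ p(x)\le\varepsilon\le e. \tag{2.1}$$

(v) If $\varepsilon>0$ and $y\in A(x,\varepsilon)$, then $p(y)\le\varepsilon$.

(vi) Each $z\in T\setminus\Delta$ admits constants $\rho(z)>0$, $\varepsilon(z)>0$ and $\delta(z)<0$ such that

$$c(y)-c(x)\le\delta(z)\quad\text{whenever } x\in B(z,\rho(z)),\ 0\le\varepsilon\le\varepsilon(z),\ y\in A(x,\varepsilon). \tag{2.2}$$

Assumption 1 is in force throughout Sections 2 and 3. The following is Algorithm Model 2 of [6], with its restoration loop written as one step.

**Algorithm Model**

*Parameters:* $\varepsilon_0>0$, $\gamma>0$, $\beta\in(0,1)$.

*Data:* $z_0\in X$.

*Step 0:* Start with $i=j=0$ and $\varepsilon=\varepsilon_0$.

*Step 1:* Reset $k$ to $0$.

*Step 2:* While $p(r(k,z_i))>\varepsilon$, increase $k$ by one. Then put $x=r(k,z_i)$.

*Step 3:* Choose $y\in A(x,\varepsilon)$.

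*Step 4 (rejection):* If $c(y)-c(x)>-\gamma\varepsilon$, record $x_j=x$ and $y_j=y$, replace $\varepsilon$ by $\beta\varepsilon$, increase $j$ by one, and return to Step 2.

*Step 5 (acceptance):* Otherwise record $\xi_i=x$, $z_{i+1}=y$ and $t_{i+1}=\varepsilon$, increase $i$ by one, and return to Step 1. □

Thus, for $i\ge1$, $t_i$ is the tolerance with which the algorithm arrives at $z_i$. Step 2 always terminates, since $p(r(k,z_i))\to0$ as $k\to\infty$ by (ii) and (iii).

## 3. A Descent Function for the Model

We begin with the sequential form of hypothesis (vi).

**Proposition 1:** Let $u_n\to z$, $s_n\to0$, $p(u_n)\le s_n$ and $v_n\in A(u_n,s_n)$. If $\liminf\,[c(v_n)-c(u_n)]\ge0$, then $z\in\Delta$.

**Proof:** By (ii), $z\in T$. If $z\notin\Delta$, then (2.2) gives $c(v_n)-c(u_n)\le\delta(z)<0$ for all large $n$, contrary to hypothesis. □

The next proposition contains the descent inequality.

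**Proposition 2:** Suppose that the algorithm generates an infinite sequence $\{z_i\}$ in a compact set $C$. Let $M$ be as in (iv), and put $V_i=c(z_i)+\sqrt{t_i}$. Then, for all large $i$,

$$\|\xi_i-z_i\|\le2Mt_i, \tag{3.1}$$

$$V_i-V_{i+1}\ \ge\ c(\xi_i)-c(z_{i+1})\ \ge\ \gamma t_{i+1}. \tag{3.2}$$

**Proof:** The second inequality in (3.2) is the acceptance test. The first is equivalent to

$$c(\xi_i)-c(z_i)\le\sqrt{t_i}-\sqrt{t_{i+1}}. \tag{3.3}$$

Let $i\ge1$. By (v), $p(z_i)\le t_i$, so the first pass through Step 2 at $z_i$ returns $r(0,z_i)=z_i$. If no rejection occurs at $z_i$, then $\xi_i=z_i$ and $t_{i+1}=t_i$, and (3.1) and (3.3) are trivial.

At the remaining indices, $t_{i+1}\le\beta t_i$. Since the claim concerns only large $i$, we may suppose that there are infinitely many of them, so that $t_i\to0$. Both $\xi_i$ and $z_i$ have the form $r(k,z_i)$. Once $t_i\le e$, both lie within $Mt_i$ of $r(z_i)$ by (2.1), which proves (3.1).

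Fix $L>\max_C\|c'\|$. The open set $\{x:\|c'(x)\|<L\}$ contains the compact set $C$, and hence contains $B(z_i,2Mt_i)$ for all large $i$. For each sufficiently large remaining index, the mean value theorem therefore gives

$$c(\xi_i)-c(z_i)\ \le\ 2LMt_i\ \le\ (1-\sqrt\beta)\sqrt{t_i}\ \le\ \sqrt{t_i}-\sqrt{t_{i+1}},$$

where the middle inequality holds because $t_i\to0$. This is (3.3). □

The convergence theorem now follows.

**Theorem 1 (Mukai and Polak):** Let Assumption 1 hold.

(i) If the algorithm remains forever at some $z_i$, generating an infinite sequence $\{x_j\}$, then $\{x_j\}$ converges to a point of $\Delta$.

(ii) If the algorithm generates a compact infinite sequence $\{z_i\}$, then every accumulation point of $\{z_i\}$ lies in $\Delta$, and so does every accumulation point of $\{x_j\}$.

**Proof:** The rejected steps satisfy

$$p(x_j)\le\beta^j\varepsilon_0,\qquad y_j\in A(x_j,\beta^j\varepsilon_0),\qquad c(y_j)-c(x_j)>-\gamma\beta^j\varepsilon_0 .$$

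By Proposition 1, every accumulation point of $\{x_j\}$ lies in $\Delta$, in either case.

(i) For large $j$ we have $x_j=r(k_j,z_i)$ with $i$ fixed and $k_j$ nondecreasing. Either $k_j$ is eventually constant, or $k_j\to\infty$ and Assumption 1(iii) applies. Hence $\{x_j\}$ converges, and its limit lies in $\Delta$.

(ii) The sequence $\{V_i\}$ is eventually decreasing by (3.2), and is bounded below by compactness. Hence $V_i-V_{i+1}\to0$, and (3.2) gives both

$$t_i\to0\qquad\text{and}\qquad c(z_{i+1})-c(\xi_i)\to0 .$$

If $z_i\to z^*$ along a subsequence, then $\xi_i\to z^*$ along the same subsequence by (3.1). Since $p(\xi_i)\le t_{i+1}$ and $z_{i+1}\in A(\xi_i,t_{i+1})$, Proposition 1 gives $z^*\in\Delta$. □

Part (ii) is printed in [6] with $\{x_i\}$ in its conclusion, whereas the proposition that it summarizes concerns $\{z_i\}$. The statement above covers both readings.

The descent inequality also yields a rate of approach to feasibility.

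**Corollary 1:** In case (ii) of Theorem 1, $\{c(z_i)\}$ converges, $\sum_i t_i<\infty$, and $p(z_i)=o(1/i)$.

**Proof:** The costs converge because $\{V_i\}$ converges and $t_i\to0$. Summing (3.2) gives $\sum_i t_i<\infty$. Since $\{t_i\}$ is nonincreasing, $i\,p(z_i)\le i\,t_i\le2\sum_{\ell\ge i/2}t_\ell\to0$. □

## Appendix

Differentiability of $c$ was used once, to bound the cost of a restoration. The following example, which is not needed for the proof, shows that Theorem 1(ii) fails if $c$ is assumed to be merely continuous.

Let $X=\mathbb R^2$, $T=\mathbb R\times\{0\}$ and $\Delta=[0,2]\times\{0\}$. Put $p(a,b)=|b|$, $r(0,x)=x$, and $r(k,(a,b))=(a,0)$ for $k\ge1$. Choose a continuous $\omega:\mathbb R^+\to[0,\tfrac12]$ with $\omega(0)=0$ and $\omega(2^{-n})=1/n$ for $n\ge2$, and put $c(a,b)=|a|-\omega(|b|)$. Let $A((a,b),\varepsilon)$ consist of the single point

$$\begin{cases}(0,0), & a<0,\\ (a+\omega(\varepsilon)-\varepsilon,\ \varepsilon), & 0\le a\le2,\ b=0,\\ (a,0), & 0\le a\le2,\ b\ne0,\\ (-1,0), & a>2.\end{cases}$$

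Hypotheses (ii)–(v) hold, with $M=1$. Hypothesis (vi) holds because $c$ is continuous and, near any $z\in T\setminus\Delta$, the map $A$ returns one and the same point, whose cost is less than $c(z)$.

Take $\gamma=1$, $\beta=\tfrac12$, $\varepsilon_0=\tfrac14$ and $z_0=(0,0)$. Suppose that Step 3 is reached with $x=(a,0)\in\Delta$ and $\varepsilon=2^{-n}$. The trial point is $(a',\varepsilon)$, where $a'=a+1/n-2^{-n}$. Its cost is $a-\varepsilon$, so it is accepted.

If $a'\le2$, the next trial point $(a',0)$ raises the cost and is rejected. The tolerance is halved, and Step 3 is reached with $x=(a',0)$. Since $\sum(1/n-2^{-n})$ diverges, eventually $a'>2$. The cost then exceeds $\tfrac32$, so the points $(-1,0)$ and $(0,0)$ are accepted in turn, and the process starts again with the current tolerance.

Thus $\{z_i\}$ stays in $[-1,3]\times[0,1]$ and visits the point $(-1,0)\notin\Delta$ infinitely often.
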